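# Sharp bias exponents for the banded Cholesky estimator of inverse autocovariance matrices under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the banded Cholesky approximation to the inverse autocovariance matrix of a stationary process whose MA and AR coefficients are $O(j^{-1+d})$ and $O(j^{-1-\alpha})$, where $0<\alpha\le d<1/2$. With banding parameter $k$, its spectral norm error is $O(k^{-\alpha}+k^{d-3\alpha}(\log k)^{2\alpha})$, uniformly in the dimension. Examples show that neither exponent can be lowered. Convergence therefore holds when $\alpha>d/3$ and can fail when $\alpha<d/3$. Averaging over the banding parameters below $K$ reduces the error to $O((\log K/K)^\alpha)$ for every $\alpha$, in dimension at least $K^2$. For regression with Gaussian errors, and under growth restrictions on a nonrandom banding parameter, we deduce consistency and inconsistency results for the estimators based on the detrended series.

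AMS 2000 subject classifications: Primary 62M10; secondary 15A09, 42C05, 60G25

KEY WORDS: Banded Cholesky factorization; Detrended time series; Finite prediction error; Long memory; Steklov's problem.

## 1 INTRODUCTION

Suppose that we observe

$$y_t=\mathbf x_t'\boldsymbol\beta+z_t,\qquad t=1,\dots,n, \tag{1.1}$$

where the regressors $\mathbf x_t\in\mathbb R^p$ are nonrandom and $p$ is fixed. The errors satisfy

$$z_t=\sum_{j\ge0}b_j\varepsilon_{t-j},\qquad \sum_{j\ge0}a_jz_{t-j}=\varepsilon_t,\qquad a_0=b_0=1, \tag{1.2}$$

for a white noise $\{\varepsilon_t\}$, scaled to have variance one. Throughout the paper we assume

$$b_j=O(j^{-1+d}),\qquad a_j=O(j^{-1-\alpha}),\qquad 0<\alpha\le d<1/2. \tag{1.3}$$

Let $R_n$ be the covariance matrix of $\mathbf z=(z_1,\dots,z_n)'$. Write $A_k(z)=1+\sum_{j=1}^ka_j(k)z^j$ for the prediction error filter of order $k$, and $\sigma_k^2$ for the prediction error variance. The banded Cholesky approximation to $R_n^{-1}$ is

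$$C_n^{(k)}=T_n'(k)D_n^{-1}(k)T_n(k). \tag{1.4}$$

Here row $t$ of $T_n(k)$ applies the filter $A_{\min(k,t-1)}$ at time $t$, and $D_n(k)$ is diagonal with entries $\sigma^2_{\min(k,t-1)}$. The estimator $\hat C_n^{(k)}$ replaces these filters and variances by their least squares estimates from the detrended series $\hat{\mathbf z}=(I-M_p)\mathbf z$, where $M_p$ projects onto the columns of the design matrix.

Cheng, Ing and Yu (2015, Theorem 4) proved that all moments of $\|\hat C_n^{(k_n)}-R_n^{-1}\|_2$ tend to zero when $k_n\asymp n^\theta$ and $0<\theta<\min(1/2,1-2d)$. Besides conditions on the design and the error distribution, they take $\alpha=d$ and impose two conditions, (C4) and (C5), on the individual coefficients $a_j(k)$. These conditions give the bias bound $O((k^{-d}\log n\log k)^{1/2})$ of Ing, Chiou and Guo (2016, Theorem 2.2), who verified them for a class of processes with regularly varying coefficients.

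We determine how far these hypotheses can be weakened. Put

$$\rho_k=\sup_{n>k}\|C_n^{(k)}-R_n^{-1}\|_2 .$$

Our main result is that, with the supremum taken over all processes obeying (1.2) and (1.3),

$$\sup\ \limsup_{k\to\infty}\frac{\log\rho_k}{\log k}=\max\{-\alpha,\ d-3\alpha\}. \tag{1.5}$$

Thus long memory does not affect the exponent when $\alpha\ge d/2$. It can slow convergence when $d/3<\alpha<d/2$, and it can cause divergence when $\alpha<d/3$, although $R_n^{-1}$ stays bounded. For $\alpha=d$ we obtain $\rho_k=O(k^{-d})$ without (C4) or (C5). We also prove $\sigma_k^2-1=O(k^{d-\alpha-1})$ and show that this exponent is sharp for $\alpha<d$. We do not decide whether $\rho_k\to0$ when $\alpha=d/3$.

Convergence of $A_k$ is usually derived from the inequality of Baxter (1962), a short-memory result. Inoue and Kasahara (2006) extended it to long memory with regularly varying coefficients, and Inoue, Kasahara and Pourahmadi (2018) to multivariate ARFIMA processes with a common memory parameter. In the opposite direction, Rakhmanov (1979) disproved Steklov's conjecture by showing that $A_k$ can be unbounded when the spectral density is bounded below. Aptekarev, Denisov and Tulyakov (2016) found the sharp growth in that class, and Denisov (2016) obtained polynomial growth for densities bounded on both sides. As far as we know, these examples do not give (1.3).

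Our construction takes two ideas from the last two papers: prescribing the sum of a polynomial and its reversal, and using fractional powers of $1-(1-s)z$. The additional step is to spread the resulting oscillation over many lags, so that both bounds in (1.3) hold coefficient by coefficient.

Section 2 proves (1.5). Section 3 shows that averaging over $k$ removes the obstruction, and then treats the estimators. The main construction is in the Appendix.

## 2 Bias bounds and their sharpness

Let $a(z)=\sum a_jz^j$, $b=1/a$, $f=|b|^2$ and $w=|a|^2$. We regard these as functions of $\omega\in[-\pi,\pi]$ through $z=e^{i\omega}$, and integrate against $d\omega/2\pi$. We write $\lesssim$ for an inequality up to a constant that may depend on the process but not on $k$ or $n$.

The *lags* of a function $g$ are the indices of its nonzero Fourier coefficients, and $g_I$ is the part of $g$ with lags in $I$. A vector $x$ is identified with $\sum x_jz^j$. The $L^2$ norm is $\|g\|$, and $\|g\|_W$ is the sum of the absolute Fourier coefficients. A subscript $f$ refers to $L^2(f)$. In that space, $V_I$ is the closed span of $\{z^j:j\in I\}$ and $\Pi_I$ is the projection onto $V_I$.

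**Remark 1.** Unequal exponents occur when the spectrum has poles of different strengths, as for $a(z)=(1-z)^d(1+z)^\alpha$. Condition (1.3) implies that $a$ is $\alpha$-Hölder, that $w_j=O(|j|^{-1-\alpha})$, and that $\|R_n^{-1}\|_2\lesssim1$ and $\|R_n\|_2\lesssim n^{2d}$. Since $a\in H^\infty$, $b\in H^2$ and $ab=1$, both functions are outer and $\int\log f=0$.

Set

$$\Delta_k=A_k-a,\qquad e_k=b\Delta_k=bA_k-1,\qquad v_k=k^{d-\alpha-1},\qquad \tau_\ell=\{\log(2\ell)/\ell\}^\alpha .$$

The function $e_k$ has only positive lags, and

$$\Delta_k\perp_fV_{[1,k]},\qquad \|\Delta_k\|_f^2=\|e_k\|^2=\sigma_k^2-1. \tag{2.1}$$

Define the seminorm $N_I(x)=\|(1-\Pi_I)(wx_I)\|_f$, which is $O(\|x\|)$. For finite $I$, let $R_I$ be the covariance matrix of $(z_t)_{t\in I}$. Because $\langle wx,g\rangle_f=\langle x,g\rangle$,

$$x_I^*R_I^{-1}x_I=\|\Pi_I(wx_I)\|_f^2=\int w|x_I|^2-N_I(x)^2. \tag{2.2}$$

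Truncating $a$ gives $\sigma_k^2-1\lesssim k^{2(d-\alpha)-1}$. The first lemma halves the loss in this exponent. The entropy functional in its proof is modelled on that of Bessonov and Denisov (2021).

**Lemma 1.** *Assume* (1.2) *and* (1.3). *Then $\sigma_k^2-1\lesssim v_k$.*

**Proof.** Let $J\ge0$ be a Jackson kernel of degree at most $k$, with integral one and $J(t)\lesssim k(1+k|t|)^{-4}$. Write $J[\cdot]$ for integration in $t$ against $J$. The density $f_k=\sigma_k^2/|A_k|^2$ has the same Fourier coefficients as $f$ up to lag $k$. With $\phi=a(\omega)b(\omega+t)$, Jensen's inequality gives

$$\log\sigma_k^2=\int\log f_k\le\int\log(J*f_k)=\int\log(J*f)=\int\log J[|\phi|^2].$$

Put $D=|a(\omega+t)-a(\omega)|\,|b(\omega+t)-b(\omega)|$. Then $|\phi-1|^2=|\phi|D$, and hence $|\phi-1|^2\le2D+D^2$. Define

$$S^2=J[D^2],\qquad V^2=J[|\phi-1|^2],\qquad m=\operatorname{Re}J[\phi-1].$$

We have $V^2\le2S+S^2$, $|m|\le V$ and $J[|\phi|^2]=1+2m+V^2$. If $S\le1$, the logarithm of the last expression is at most $2m+3S$. If $S>1$, it is at most $2V\le2m+4V\le 2m+8S$. Analyticity gives $\int\phi=1$ for each $t$, so $\int m=0$. Therefore

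$$\log\sigma_k^2\le8\int S\le8\|X\|\,\|Y\|,$$

where

$$X=\sup_{|t|\le\pi}\frac{|a(\omega+t)-a(\omega)|}{1+k|t|},\qquad Y^2=J\big[(1+k|t|)^2|b(\omega+t)-b(\omega)|^2\big].$$

By Parseval's identity, $\|b(\cdot+t)-b\|^2\lesssim|t|^{1-2d}$. Thus $\|Y\|\lesssim k^{d-1/2}$.

It remains to show $\|X\|\lesssim k^{-1/2-\alpha}$. By the Hardy–Littlewood maximal theorem, $a_{[0,k]}$ contributes $O(k^{-1}\|a'_{[0,k]}\|)=O(k^{-1/2-\alpha})$. For a block $g=a_{(L,2L]}$ with $L=2^ik$, divide the circle into $k$ equal arcs $\Gamma$. Then

$$\sum_\Gamma\sup_\Gamma|g|^2\lesssim k\|g\|^2+\|g\|\|g'\|\lesssim L^{-2\alpha}.$$

The square of this block's contribution to $X$ is at most $4\sum_\Gamma(1+k\operatorname{dist}(\omega,\Gamma))^{-2}\sup_\Gamma|g|^2$. Its contribution to $\|X\|$ is therefore $O(k^{-1/2}L^{-\alpha})$. Summing over $i\ge0$ finishes the proof. □

For a finite integer interval $I$, let $I_\ell$ be the set of its points whose distance to $\mathbb Z\setminus I$ lies in $[\ell,2\ell)$. There are at most $2\ell$ such points. Sums over $\ell$ always run over powers of two.

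**Lemma 2.** *Assume* (1.2) *and* (1.3). *For $s\in\{0,1\}$ and $\ell\ge1$, there is a trigonometric polynomial $T$ of degree less than $\ell$ such that*

$$|a^sw-T|\lesssim\tau_\ell|a|^{1+s}+\ell^{-3}. \tag{2.3}$$

*Consequently, for every finite interval $I$,*

$$N_I(x)\lesssim\sum_\ell\tau_\ell\|x_{I_\ell}\|. \tag{2.4}$$

**Proof.** For bounded $\ell$, take $T=0$. Otherwise let $r=\lceil2\log\ell\rceil$ and $m=\lfloor\ell/r\rfloor$. The nonnegative polynomial $\{\sin(mt/2)/(m\sin(t/2))\}^{2r}$ has degree less than $\ell$ and equals one at zero, so its integral is at least $1/(2\ell)$. It is at most $\ell^{-4}$ for $e\pi/m\le|t|\le\pi$. After normalization it is a kernel $K$ with mass at most $2\ell^{-3}$ in that region.

Choose $\tau=C\tau_\ell$ so that $|a(\omega+t)-a(\omega)|\le\tau$ for $|t|\le e\pi/m$. Set

$$T=K*\big(a^sw\,1_{\{|a|>2\tau\}}\big).$$

If $|a(\omega)|\le\tau$, the function being averaged vanishes within distance $e\pi/m$ of $\omega$, and $|a^sw|\le\tau|a|^{1+s}$ at $\omega$. If $|a(\omega)|>\tau$, it differs on that neighbourhood from $(a^sw)(\omega)$ by $O(\tau|a(\omega)|^{1+s})$. This proves (2.3).

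If $x$ has lags in $I_\ell$, then $Tx\in V_I$ and $\|x\|_f\le\|b\|\|x\|_W\lesssim\ell^{1/2}\|x\|$. For $s=0$ we obtain $\|(w-T)x\|_f\lesssim\tau_\ell\|x\|$, which gives (2.4). □

**Lemma 3.** *Assume* (1.2) *and* (1.3). *For $k\ge2$,*

$$\|\Delta_k\|_W\lesssim k^{(d-3\alpha)/2}(\log k)^\alpha,\qquad \|\Delta_k\|\lesssim v_k^{1/2+\alpha}(\log k)^\alpha. \tag{2.5}$$

**Proof.** Let $I=[1,k]$. If $x$ has lags in $I$, then (2.1) gives $|\langle\Delta_k,x\rangle|\le\|e_k\|N_I(x)$. Lemmas 1 and 2 yield

$$\|(\Delta_k)_{I_\ell}\|\lesssim\tau_\ell v_k^{1/2}. \tag{2.6}$$

Multiply by $\ell^{1/2}$, sum over $\ell\le k$, and add $\sum_{j>k}|a_j|$. This proves the first bound.

For the second, let $k$ be large, $m=\lfloor k/2\rfloor$ and $L=\lfloor c/v_k\rfloor\le ck$, with $c\le1/4$ to be chosen. By (2.6), the lags outside $[1,L]\cup(k-L,k]$ contribute $O(\tau_Lv_k^{1/2}+k^{-1/2-\alpha})$. We test the two end blocks against a unit vector $x$.

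If $x$ has lags in $[1,L]$, write $\bar ax=g+h$, where $g$ has lags in $[1,L]$ and $h$ has nonpositive lags. Then $\|h\|_W\lesssim\sum_j|x_j|j^{-\alpha}\lesssim L^{1/2-\alpha}$. Since $A_mg\in V_I$,

$$\langle\Delta_k,x\rangle=\langle e_k,g\rangle=-\langle e_k,e_mg\rangle .$$

If $x$ has lags in $(k-L,k]$, write $ax=g+h$, where $g$ has lags in $(k-L,k]$ and $h$ has lags above $k$. Again $\|h\|_W\lesssim L^{1/2-\alpha}$, and $x=bg+bh$. Since $\bar A_mg\in V_I$, we have $\langle\Delta_k,bg\rangle=-\langle\Delta_k,b\bar e_mg\rangle$. Also,

$$|\langle\Delta_k,bh\rangle|=|\langle a,bh\rangle|\le\|h\|_W\sup_{j>k}\sum_i|b_ia_{i+j}|\lesssim L^{1/2-\alpha}v_k .$$

In both cases $\|e_mg\|\le L^{1/2}\|\Delta_m\|+\|e_m\|\|h\|_W$, and so

$$|\langle\Delta_k,x\rangle|\lesssim(Lv_k)^{1/2}\|\Delta_m\|+L^{1/2-\alpha}v_k .$$

Altogether,

$$\|\Delta_k\|\le C_c\,v_k^{1/2+\alpha}(\log k)^\alpha+Cc^{1/2}\|\Delta_m\|,$$

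where $C$ does not depend on $c$. Since $v_m\le3v_k$, the bound follows by induction once $Cc^{1/2}\le1/6$. □

**Theorem 1.** *Assume* (1.2) *and* (1.3). *For $k\ge2$,*

$$\rho_k\lesssim\beta_k:=k^{-\alpha}+k^{d-3\alpha}(\log k)^{2\alpha}.$$

**Proof.** By (2.5) and $kv_k\ge1$,

$$\|\Delta_k\|_W^2+k^{1/2}\tau_k\|\Delta_k\|\lesssim\beta_k. \tag{2.7}$$

We first show $\|\bar a\Delta_k\|_W\lesssim\beta_k$. The lags above $k$ contribute $O(k^{-\alpha})$. The nonpositive lags contribute at most a constant times

$$\sum_{j\ge1}j^{-\alpha}|(\Delta_k)_j|\lesssim k^{1/2-\alpha}\|\Delta_k\|+k^{-2\alpha}.$$

For a unit vector $x$ with lags in $[1,k]_\ell$, (2.3) with $s=1$ gives

$$|\langle\bar a\Delta_k,x\rangle|=|\langle\Delta_k,(aw-T)x\rangle_f|\lesssim\tau_\ell\|\Delta_k\|+\ell^{-5/2}v_k^{1/2}.$$

Multiply by $\ell^{1/2}$ and sum. The claim follows from (2.7) and $v_k^{1/2}\le k^{-\alpha}$.

For a power series $g$ with real summable coefficients, let $H(g)=(g_{i+s})_{1\le i\le n,\,s\ge0}$. Let $\mathcal T_n(\cdot)$ be the Toeplitz matrix of a symbol, let $\mathcal J$ be the reversal matrix, and put

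$$\Psi_n(g)=\mathcal T_n(|g|^2)-H(g)H(g)'-\mathcal JH(g)H(g)'\mathcal J .$$

The matrix $C_n^{(k)}$ is the inverse covariance matrix for the AR density $\sigma_k^2/|A_k|^2$. The formula of Gohberg and Semencul (1972) therefore reads $C_n^{(k)}=\sigma_k^{-2}\Psi_n(A_k)$. Since $\|H(g)\|_2\le\|g\|_W$,

$$\|\Psi_n(A_k)-\Psi_n(a)\|_2\le2\|\bar a\Delta_k\|_W+3\|\Delta_k\|_W^2+4\|H(\Delta_k)H(a)'\|_2 .$$

Consider the columns with $\ell\le s+1<2\ell$. Those of $H(a)$ form a matrix of norm $O(\ell^{-\alpha})$, and those of $H(\Delta_k)$ have Frobenius norm at most $\ell^{1/2}\|\Delta_k\|$. The columns with $s\ge k$ form matrices of norm $O(k^{-\alpha})$ in both cases. Hence the last term is $O(k^{1/2-\alpha}\|\Delta_k\|+k^{-2\alpha})$. With (2.7) and Lemma 1, this gives

$$\|C_n^{(k)}-\Psi_n(a)\|_2\lesssim\beta_k. \tag{2.8}$$

If $\alpha>d/3$, apply (2.8) also to $R_n^{-1}=C_n^{(n-1)}$ and use $\beta_{n-1}\lesssim\beta_k$. If $\alpha\le d/3$, then $\beta_k\gtrsim1$, and it suffices that $R_n^{-1}$ and $\Psi_n(a)$ are bounded. □

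We now turn to the example. Let $\alpha<d$, fix $0<\eta<(d-\alpha)/40$, and put $\kappa=\alpha+6\eta$. Call $a$ *regular* if $a=(1-z)^\kappa g$, where $g$ is analytic in the disc, smooth and zero-free on the closed disc, and has real coefficients with $g(0)=1$. Regular functions satisfy (1.3), by (A.1) below. With $\tilde b=1/\tilde a$, define

$$\delta(a,\tilde a)=\sup_{j\ge1}j^{1+\alpha}|a_j-\tilde a_j|+\sup_{j\ge1}j^{1-d}|b_j-\tilde b_j|,\qquad \Omega_k=[k^{-1+2\eta},2k^{-1+2\eta}].$$

**Lemma 4.** *Let $a^\circ$ be regular. For every large $k$ there is a regular $\tilde a$ whose density $f=|\tilde a|^{-2}$ and filter $A_k$ satisfy*

$$\|A_k1_{\Omega_k}\|_f^2>k^{d-\alpha-1-13\eta},\qquad \|1_{\Omega_k}\|_f^2<k^{-1+2\alpha+15\eta}. \tag{2.9}$$

*Moreover, $\delta(a^\circ,\tilde a)\to0$ as $k\to\infty$.*

**Proof.** See the Appendix.

**Theorem 2.** *Let $0<\alpha<d<1/2$ and $\iota>0$, and let $\mathcal K$ be an infinite set of positive integers. There is a Gaussian process obeying* (1.2) *and* (1.3) *such that, for infinitely many $k\in\mathcal K$,*

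$$\inf_{n\ge2k}\|C_n^{(k)}-R_n^{-1}\|_2\ge k^{d-3\alpha-\iota},\qquad \sigma_k^2-1\ge k^{d-\alpha-1-\iota},\qquad \|\Delta_k\|_\infty^2\ge k^{d-3\alpha-\iota}.$$

**Proof.** Take $\eta<\iota/30$. Start from $(1-z)^\kappa$ and apply Lemma 4 successively at orders $k_1<k_2<\cdots$ in $\mathcal K$. Convergence in $\delta$ implies convergence of $b$ in $L^2$. Thus, for a fixed $k$, (2.9) is an open condition in $\delta$.

Choose the orders so large that the successive distances are summable and all later steps together preserve each earlier instance of (2.9). The limiting series satisfy $ab=1$, (1.3), $a|_{\omega=0}=0$, and (2.9) for every $k=k_i$. Take Gaussian innovations.

By (2.9), some $\omega_0\in\Omega_k$ has $|A_k(\omega_0)|^2>k^{d-3\alpha-28\eta}$. On the other hand, $w(\omega)\lesssim|\omega|^{2\alpha}$, so $w(\omega_0)\lesssim k^{-2\alpha+2\eta}$. This is of smaller order, which proves the third bound.

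For $x_t=n^{-1/2}e^{-it\omega_0}$, (1.4) and (2.2) give

$$x^*C_n^{(k)}x\ge\Big(1-\frac kn\Big)\frac{|A_k(\omega_0)|^2}{\sigma_k^2},\qquad x^*R_n^{-1}x\le\int w|x|^2\lesssim\omega_0^{2\alpha}+n^{-2\alpha}. \tag{2.10}$$

Here $|x|^2$ is the Fejér kernel centred at $\omega_0$. The first bound follows. The second follows from $\|e_k\|\ge\|A_k1_{\Omega_k}\|_f-\|1_{\Omega_k}\|$. □

**Remark 2.** The term $k^{-\alpha}$ is attained by $a=\{3-(1-z)^\alpha\}/2$. Its coefficients are positive and of order $j^{-1-\alpha}$, so $w_j\gtrsim j^{-1-\alpha}$. Also $b_j=O(1/j)$ by (A.1), so (1.3) holds for every $d\ge\alpha$. By (2.8) with $d=\alpha$, the central entries of $R_n^{-1}$ tend to $w_{i-j}$ as $n\to\infty$.

Let $x$ be the indicator of $k$ consecutive central indices, and let $y$ be its shift by $2k$. Then $y'C_n^{(k)}x=0$, while $\lim_ny'R_n^{-1}x\gtrsim k^{1-\alpha}$. Hence $\rho_k\gtrsim k^{-\alpha}$. Together with Theorems 1 and 2, this proves (1.5).

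## 3 Applications

### 3.1 Averaging over the banding parameter

Define the positive definite banded matrix

$$\bar C_n^{(K)}=\frac1K\sum_{k=0}^{K-1}C_n^{(k)}.$$

The scalar analogue is classical: Burg (1972) showed that averaging reciprocal AR spectra gives the reciprocal of Capon's spectrum. The next theorem shows that $R_n^{-1}$ has a good banded approximation even for the processes of Theorem 2.

**Theorem 3.** *Assume* (1.2) *and* (1.3). *For $K\ge2$ and $n\ge K^2$,*

$$\|\bar C_n^{(K)}-R_n^{-1}\|_2\lesssim(\log K/K)^\alpha .$$

**Proof.** Intersect all finite intervals with $[1,n]$, and extend $R_I^{-1}$ by zeros. Row $t$ in (1.4) contributes $R^{-1}_{[t-k,t]}-R^{-1}_{[t-k,t-1]}$, and this difference vanishes for $t\notin[1,n]$. Summing over $t\in\mathbb Z$ and telescoping in $k$ gives

$$\bar C_n^{(K)}=K^{-1}\sum_IR_I^{-1}.$$

The sum runs over the intervals of length $K$ in $[1,n]$, and over $[1,m]$ and $(n-m,n]$ for $m<K$.

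Fix a real unit vector $x$ and apply (2.2). The Toeplitz terms satisfy

$$K^{-1}\sum_I\int w|x_I|^2=\sum_{i,j}\Big(1-\frac{|i-j|}K\Big)_+w_{i-j}x_ix_j=\int w|x|^2+O(K^{-\alpha}).$$

Put $N_+=N_{[1,\infty)}$ and $N_-=N_{(-\infty,n]}$. It suffices to show that both $K^{-1}\sum_IN_I(x)^2$ and $N_{[1,n]}(x)^2$ equal $N_+(x)^2+N_-(x)^2+O(\tau_K)$.

Since $b$ is outer, $N_+(y)=\|(\bar ay)_{(-\infty,0]}\|$ for $y$ with positive lags. This is $O(m^{-\alpha}\|y\|)$ if the lags of $y$ exceed $m/2$. If instead they lie in $[1,\lceil m/2\rceil]$, we claim that

$$\|(\Pi_{[1,\infty)}-\Pi_{[1,m]})(wy)\|_f\lesssim m^{-\alpha/2}\|y\|. \tag{3.1}$$

To see this, take $m$ large and split $y$ at $L=m^{1-d}/2$. By (2.4), the part beyond $L$ contributes $O(\tau_L\|y\|)$, and $\tau_L\lesssim m^{-\alpha/2}$. For the remaining part $y_0$, the function $g=b\,\Pi_{[1,\infty)}(wy_0)=(\bar ay_0)_{[1,\infty)}$ has lags in $[1,L]$. Using $A_{\lfloor m/2\rfloor}g\in V_{[1,m]}$, its contribution is at most

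$$\|e_{\lfloor m/2\rfloor}g\|\lesssim(v_mL)^{1/2}\|y\|\lesssim m^{-\alpha/2}\|y\|.$$

This proves (3.1).

By (2.4) and Minkowski's inequality, the intervals of length $K$ contribute to $K^{-1}\sum_IN_I(x)^2$ at most a constant times $\{\sum_{\ell\le K}\tau_\ell(\ell/K)^{1/2}\}^2\lesssim\tau_K^2$. For $I=[1,m]$, split $x$ at $m/2$ and use (2.4) and (3.1) to get

$$N_{[1,m]}(x)^2=N_+(x)^2+O\Big(m^{-\alpha}+\sum_{\ell\le m}\tau_\ell\|x_{(m-2\ell,m]}\|\Big).$$

The average of $\|x_{(m-2\ell,m]}\|$ over $m<K$ is $O((\ell/K)^{1/2})$. These intervals therefore contribute $N_+(x)^2+O(\tau_K)$. By time reversal, the intervals $(n-m,n]$ contribute $N_-(x)^2+O(\tau_K)$.

Finally, split $x=x^{(1)}+x^{(2)}$ at $n/2$ and let $u_i=(1-\Pi_{[1,n]})(wx^{(i)})$. By (3.1) and its reversal,

$$\|u_1\|_f^2+\|u_2\|_f^2=N_+(x)^2+N_-(x)^2+O(n^{-\alpha}).$$

Moreover, $u_1$ is within $O(n^{-\alpha/2})$ of $(1-\Pi_{[1,\infty)})(wx^{(1)})$. The inner product of the latter with $u_2$ has modulus at most $N_+(x^{(1)})N_+(x^{(2)})\lesssim n^{-\alpha}$. Since $n^{-\alpha/2}\le K^{-\alpha}$, the proof is complete. □

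### 3.2 Estimation of $R_n^{-1}$ from the detrended series

For $l\ge0$, let $\hat\Gamma_l$ be the average over $l<t\le n$ of the outer product of $(\hat z_t,\dots,\hat z_{t-l})'$ with itself. The least squares filter $\hat A_l$ minimizes the quadratic form of $\hat\Gamma_l$ among filters with constant term one, and $\hat\sigma_l^2$ is the minimum.

**Theorem 4.** *Assume* (1.1)–(1.3) *with Gaussian errors. Let $k_n\to\infty$ be nonrandom, with $k_n=O(n^\theta)$ for some $0<\theta<\min(1/2,1-2d)$.*

(i) *If $\alpha<d/3$, there are an error process satisfying these assumptions and a subsequence of $n$ along which $\|\hat C_n^{(k_n)}-R_n^{-1}\|_2\to\infty$ in probability, for every sequence of designs.*

(ii) *If $\alpha>d/3$ and $\theta(1+d-\alpha)<1-2d$, then $\|\hat C_n^{(k_n)}-R_n^{-1}\|_2\to0$ in probability.*

(iii) *If $\theta(1+d-\alpha)<1-2d$, then $\|k_n^{-1}\sum_{l<k_n}\hat C_n^{(l)}-R_n^{-1}\|_2\to0$ in probability, for every $\alpha\in(0,d]$.*

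**Proof.** Write $k=k_n$. We bound the sampling error along the lines of Ing, Chiou and Guo (2016, Section 3).

Without detrending, an entry of $\hat\Gamma_k-R_{k+1}$ has mean zero and variance $O(n^{-1}\log n+n^{4d-2})$. Expand $M_p\mathbf z$ in an orthonormal basis. Detrending then adds a bounded number of terms, each $O(1/n)$ times a product of two centred Gaussian variables with variances $O(n^{2d})$. Taking Frobenius norms gives $\|\hat\Gamma_k-R_{k+1}\|_2=o_P(1)$.

For $l<k$, the matrix $(n-l)\hat\Gamma_l$ differs from the leading block of $(n-k)\hat\Gamma_k$ by a matrix of norm at most

$$k\sum_{t\le k}\hat z_t^2=O_P(k^2+kn^{2d})=o_P(n).$$

Hence, uniformly in $l\le k$, the quadratic form of $\hat\Gamma_l$ is $1+o_P(1)$ times that of $R_{l+1}$. In particular, $\max_{l\le k}|\hat\sigma_l^2/\sigma_l^2-1|=o_P(1)$. Let $\mathcal E_n$ be the event that $\hat\Gamma_l\succeq R_{l+1}/2$ for all $l\le k$, so that $P(\mathcal E_n)\to1$.

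Fix $1\le l\le k$. Let $Z$ and $\hat Z$ be the $(n-l)\times l$ lag matrices before and after detrending. Applying $A_l$ to $\hat{\mathbf z}$ gives $\boldsymbol\varepsilon+\boldsymbol\xi-\mathbf m$. Here $\boldsymbol\xi$ is the innovation sequence filtered by $e_l$, and $\mathbf m$ is $M_p\mathbf z$ filtered by $A_l$. On $\mathcal E_n$, the normal equations give

$$\|\hat A_l-A_l\|_f^2\lesssim n^{-1}\|\mathbf m\|^2+n^{-2}\|\hat Z'(\boldsymbol\varepsilon+\boldsymbol\xi)\|^2 .$$

By Lemma 3, $\|A_l\|_W^2\lesssim k^{d-\alpha}$. Consequently,

$$E\|\mathbf m\|^2\lesssim k^{d-\alpha}n^{2d},\qquad E\|Z'\boldsymbol\varepsilon\|^2\lesssim kn,\qquad E\|(Z-\hat Z)'(\boldsymbol\varepsilon+\boldsymbol\xi)\|^2\lesssim k^{1+d-\alpha}n^{4d}.$$

The last bound again uses products of two Gaussian variables. Each coordinate of $Z'\boldsymbol\xi$ has mean zero by (2.1), and its variance is at most $2\|R_n\|_2E\|\boldsymbol\xi\|^2\lesssim n^{1+2d}v_l$. Combining these estimates,

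$$\max_{l\le k}E\big(\|\hat A_l-A_l\|_f^21_{\mathcal E_n}\big)\lesssim k/n+k^{d-\alpha}n^{2d-1}. \tag{3.2}$$

For (i), take the process constructed in Theorem 2 with $\mathcal K=\{k_n\}$ and $\eta$ sufficiently small. The right side of (3.2) is then $o(k^{d-\alpha-1-13\eta})$. Along the corresponding subsequence, (2.9) gives $\|\hat A_k\|_\infty^2\ge k^{d-3\alpha-28\eta}/4$ with probability tending to one, and this bound diverges. The first inequality in (2.10) also holds for the estimated quantities, while $R_n^{-1}$ is bounded. This proves (i).

For (ii) and (iii), bound the first $l$ rows of $\hat T_n(l)-T_n(l)$ in Frobenius norm and the remaining rows by $\|\hat A_l-A_l\|_W$. By (3.2),

$$\max_{l\le k}E\big(\|\hat T_n(l)-T_n(l)\|_2^21_{\mathcal E_n}\big)\lesssim k^2/n+k^{1+d-\alpha}n^{2d-1}\to0 .$$

Uniformly in unit vectors $x$ and in $l\le k$,

$$(x'\hat C_n^{(l)}x)^{1/2}=(1+o_P(1))\big\{(x'C_n^{(l)}x)^{1/2}+O(\|\hat T_n(l)-T_n(l)\|_2)\big\}.$$

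Theorem 1 now gives (ii). Minkowski's inequality over $l<k$ and Theorem 3 give (iii). □

**Remark 3.** Part (i) covers the whole range of $\theta$ in Theorem 4 of Cheng, Ing and Yu (2015). It rules out convergence of every positive moment, even when there is no trend. The process depends on the sequence $k_n$, and we make no claim about data-dependent choices of $k_n$.

## APPENDIX

**Proof of Lemma 4.** Constants may depend on $\alpha,d,\eta$ and $a^\circ$, but not on $k$. The symbol $O(k^{-\infty})$ means $O(k^{-r})$ for every $r$.

Call a function $\phi$, smooth on the circle away from $\omega=0$, *tame of size* $m(\omega)$ if $|\omega^j\phi^{(j)}(\omega)|\le C_jm(\omega)$ for all $j\ge0$. If $\phi$ has further angular variables, we require the same of all its derivatives in those variables. Cutting smoothly at $|\omega|\asymp1/j$ and integrating by parts twice on the outer piece shows that, for $|\beta|<1$,

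$$\phi\text{ tame of size }B|\omega|^\beta\quad\Longrightarrow\quad|\phi_j|\lesssim Bj^{-1-\beta},\qquad j\ge1. \tag{A.1}$$

We also use van der Corput's bound (Stein (1993), Chapter VIII, §1). If $\Phi$ is real and smooth with $|\Phi''|\ge\lambda$ on an interval, then on that interval $|\int ce^{i\Phi}|\lesssim\lambda^{-1/2}(\sup|c|+\int|c'|)$.

Put $N=k+1$, $K=k^{1+\eta}$, and

$$s_0=k^{-1+\eta},\qquad s_1=k^{-1+2\eta},\qquad s_j=k^{d-\alpha-1+(j-13)\eta}\quad(2\le j\le5).$$

Then $1/k\ll s_0\ll s_1\ll\dots\ll s_5\ll1$. The *window* is the set $s_0\le|\omega|\le s_4$. Let $L_j=1-(1-s_j)z$, so that $\operatorname{Re}L_j>0$ and $|L_j|\asymp s_j+|\omega|$.

*Step 1: Lowering $|a^\circ|$ on the window.* Let $\mu=1/2+\kappa$, and define the constant $\mu'$ by $(s_4/s_1)^\mu=(s_5/s_4)^{\mu'}$. Set

$$F=L_1^{-\mu}L_4^{\mu+\mu'}L_5^{-\mu'},\qquad q=a^\circ F .$$

Then $(s_1/s_4)^\mu\lesssim|F|\lesssim1$, and $F^{\pm1}$ is tame of size $|F|^{\pm1}$. For $|\omega|\ge s_5$, the functions $F^{\pm1}-1$ are tame of size $s_5/|\omega|$. Moreover,

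$$|q|\asymp|\omega|^\kappa\quad(|\omega|\le s_1),\qquad |q|\asymp s_1^{\mu}|\omega|^{-1/2}\quad(s_1\le|\omega|\le s_4). \tag{A.2}$$

It follows that $q-a^\circ$ is tame of size $s_5^{\kappa-\alpha}|\omega|^\alpha$. Likewise, $1/q-1/a^\circ$ is tame of size

$$s_5^{d-\kappa}(s_4/s_1)^\mu|\omega|^{-d}\le k^{(d-\kappa)(d-1/2)}|\omega|^{-d}.$$

By (A.1), $\delta(a^\circ,q)\to0$.

*Step 2: An oscillating weight.* Let $\gamma=1/2-\eta/4$, let $\Lambda$ be a large constant, and define

$$Y=(s_2/L_1)^\gamma(s_3/L_3)^{1/4},\qquad U=1+Y,\qquad G=1+\Lambda Y,\qquad \zeta=\frac G{\bar U}-1=\frac{\Lambda Y-\bar Y}{\bar U}.$$

Since $\operatorname{Re}Y>0$, the function $\zeta$ is tame of size $|\zeta|\asymp|Y|/|U|\le1$. For $|\omega|\le(s_2s_3)^{1/2}$, we have $|\arg U|\le|\arg Y|\le\gamma\pi/2+o(1)$. Elsewhere $Y=o(1)$ and $|\arg Y|\le(\gamma+1/4)\pi/2\le\gamma\pi$. Thus, for a suitable fixed $\Lambda$ and all large $k$,

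$$|\arg\zeta|\le\gamma\pi+\arcsin(1/\Lambda)+o(1)\le\varphi_0<\pi/2$$

with $\varphi_0$ constant. Fix $c$ in the open unit disc with $\arg(1+c)>\varphi_0$. We can write

$$\zeta=\lambda_+(1+c)+\lambda_-(1+\bar c),$$

where $\lambda_\pm$ are positive, comparable to $|\zeta|$, and tame of that size.

Let $0\le\chi\le1$ be an even cutoff, tame of size one, supported on the window, and equal to one for $2s_0\le|\omega|\le s_4/2$. For $|t|=1$, put

$$\nu(\omega,t)=\chi^2\Big\{\lambda_+\frac{1-|c|^2}{|1-ct|^2}+\lambda_-\frac{1-|c|^2}{|1-\bar ct|^2}\Big\}=\sum_{m\in\mathbb Z}\nu_m(\omega)t^m .$$

The Fourier expansion of the Poisson kernel gives

$$\nu_0+\nu_1=\chi^2\zeta,\qquad \nu_0+\nu_{-1}=\chi^2\bar\zeta. \tag{A.3}$$

The expression in braces is comparable to $|\zeta|$ and tame of that size. Hence $h=\{\nu/(1+\nu)\}^{1/2}$ is tame of size one, and $h\le h_0$ for a constant $h_0<1$. From now on, substitute

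$$t=z^N\bar Q/Q,\qquad Q=qU .$$

The factor $\bar Q/Q$ is tame of size one. Replacing $\omega$ by $-\omega$ conjugates $t$ and exchanges $\lambda_+$ and $\lambda_-$. So $h$ becomes a smooth even function of $\omega$, supported on the window, with $h^{(j)}=O(k^j)$.

*Step 3: Spreading the oscillation over many lags.* On the window, put

$$u=e^{i\psi},\qquad \psi(\omega)=K\omega\log(k|\omega|).$$

There $K\le\psi'\lesssim K\log k$ and $\psi''=K/\omega$. Let $H=(hu)_{[1,\infty)}$, and define

$$\tilde a=q(1-H).$$

For $j\le0$, repeated integration by parts bounds the $j$th coefficient of $hu$ by $C_r\{k/(K+|j|)\}^r$ for every $r$. Thus $H-hu=O(k^{-\infty})$ in $C^2$. By the maximum principle, $|H|\le(1+h_0)/2$ on the closed disc. The coefficients of $H$ are real because $h$ is even and $\psi$ is odd. Hence $\tilde a$ is regular and $|\tilde a|\asymp|q|$.

We next show $\delta(q,\tilde a)\to0$. The differences $q-\tilde a$ and $1/\tilde a-1/q$ equal

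$$qhu\qquad\text{and}\qquad q^{-1}hu/(1-hu), \tag{A.4}$$

up to products of $q^{\pm1}$ with functions that are $O(k^{-\infty})$ in $C^2$. These products are negligible, because convolution with $(1+|j|)^{-2}$ preserves both rates in (1.3).

Each function in (A.4) has an expansion

$$\sum_{m\in\mathbb Z}\sum_{l\ge1}c_{ml}(\omega)e^{i(mN\omega+l\psi)},$$

with $c_{ml}$ supported on the window and tame of size $|q|^{\pm1}(|m|+l)^{-3}$. Apply van der Corput's bound on the $O(\log k)$ dyadic pieces of the window. Every Fourier coefficient of (A.4) is then at most a constant times

$$K^{-1/2}(\log k)\sup_{\rm window}|\omega|^{1/2}|q|^{\pm1}.$$

By (A.2), the bounds for the two functions are, respectively,

$$O(k^{-1/2}s_1^\mu)=O(k^{-1-\alpha-4\eta}),\qquad O(k^{-1/2}s_4s_1^{-\mu})=O(k^{d-1-3\eta}).$$

For $j\le k^{1+2\eta}$, multiplication by $j^{1+\alpha}$ and $j^{1-d}$, respectively, leaves $O(k^{-\eta})$. For larger $j$, use that the $r$th derivatives of (A.4) are $O(k(K\log k)^r)$. This makes the coefficients $O(k^{-1}j^{-2})$. Hence $\delta(q,\tilde a)\to0$, and so $\delta(a^\circ,\tilde a)\to0$.

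*Step 4: Approximate orthogonality.* Let $f=|\tilde a|^{-2}$, $V=V_{[1,k]}$, $y=(s_2/s_1)^\gamma$ and

$$P=Q+z^N\bar Q=Q(1+t).$$

We claim that

$$\|\Pi_{[1,k]}P\|_f=o(ys_1^{1/2}). \tag{A.5}$$

Since $(1-h^2)^{-1}=1+\nu$,

$$Pf=\frac U{\bar q}(1+t)\Big\{(1+\nu)\sum_{l\in\mathbb Z}h^{|l|}u^l+O(k^{-\infty})\Big\}.$$

We examine the Fourier coefficients at lags $1\le j\le k$. For $l\ne0$, the phase $l\psi-j\omega$ has derivative of modulus at least $|l|K/2$. Each integration by parts gains a factor $k/K$, so these terms contribute $O(k^{-\infty})$ in total.

For $l=0$, expand $(1+t)(1+\nu)$ in powers $t^m$. The terms with $m\notin\{0,1\}$ are supported on the window. Each is $z^{mN}$ times a tame function whose size is polynomial in $k$ and rapidly decreasing in $m$. Since $|mN-j|\ge N$, each integration by parts gains a factor $1/(Ns_0)$. These terms also contribute $O(k^{-\infty})$.

By (A.3), the two remaining terms add up to

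$$\frac U{\bar q}\big\{1+\chi^2\bar\zeta+(1+\chi^2\zeta)t\big\}=\frac{\bar G}{\bar q}+z^N\frac Gq+O\Big(\frac{(1-\chi^2)|Y|}{|q|}\Big).$$

As $G/q\in H^2$, the first two functions on the right have no lags in $[1,k]$. For $x\in V$ we have $\|x\|\lesssim\|x/q\|\asymp\|x\|_f$. It follows that

$$|\langle P,x\rangle_f|\lesssim\{\|(1-\chi^2)Y\|+O(k^{-\infty})\}\|x\|_f .$$

Integrating separately over $|\omega|\le2s_0$ and $|\omega|\ge s_4/2$ gives

$$\frac{\|(1-\chi^2)Y\|^2}{y^2s_1}\lesssim\frac{s_0}{s_1}+\Big(\frac{s_3}{s_4}\Big)^{1/2}\Big(\frac{s_4}{s_1}\Big)^{1-2\gamma}\lesssim k^{-\eta/4}.$$

This proves (A.5).

*Step 5: Passing to $A_k$.* Write $Q=(1-z)^\kappa S$, where $S=gFU$ and $a^\circ=(1-z)^\kappa g$. Since $S^{(r)}=O(ks_1^{-r})$, the Taylor polynomial $S_0$ of degree $\lfloor k/2\rfloor$ satisfies $\|S-S_0\|_\infty=O(k^{-\infty})$.

Let $A^\circ$ be the prediction error filter of order $\lfloor k/2\rfloor$ for the AR function $(1-z)^\kappa$. Lemma 1, with both exponents equal to $\kappa$, gives $\|A^\circ(1-z)^{-\kappa}-1\|\lesssim k^{-1/2}$. Therefore $Q_0=A^\circ S_0$ has degree at most $k$, has constant term $c_0=U|_{z=0}=1+o(1)$, and satisfies

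$$\|Q_0-Q\|_f\lesssim\|U\|_\infty k^{-1/2}+O(k^{-\infty})=o(ys_1^{1/2}).$$

The polynomials $P_0=Q_0+z^N\bar Q_0$ and $c_0(A_k+z^N\bar A_k)$ have the same coefficients at lags $0$ and $N$. The second is $f$-orthogonal to $V$. Their difference is therefore $\Pi_{[1,k]}P_0$, and (A.5) yields

$$\|P-c_0(A_k+z^N\bar A_k)\|_f=o(ys_1^{1/2}). \tag{A.6}$$

On $\Omega_k=[s_1,2s_1]$ we have $|U|\asymp y$. One integration by parts gives $\int_{\Omega_k}t=O(1/N)$, so $\int_{\Omega_k}|1+t|^2\asymp s_1$. Hence $\|P1_{\Omega_k}\|_f^2\asymp y^2s_1$. By (A.6) and (A.2),

$$\|A_k1_{\Omega_k}\|_f^2\gtrsim y^2s_1\ge k^{d-\alpha-1-12\eta},\qquad \|1_{\Omega_k}\|_f^2\asymp s_1^{1-2\kappa}\le k^{-1+2\alpha+14\eta}.$$

These bounds imply (2.9) for all large $k$. □
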